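# $\mathcal W_\infty$-transport to a random sample: limit laws for distinct densities on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu\neq\nu$ be probability measures with positive Lipschitz densities on the flat torus $\mathbb T^d$, $d\ge2$, and let $\nu_N$ be the empirical measure of $N$ independent samples from $\nu$. We find the limit law of $\mathcal W_\infty(\mu,\nu_N)-\mathcal W_\infty(\mu,\nu)$ in terms of the sets giving equality in Hall's matching condition. For $d=2$, this difference times $\sqrt N$ converges in law to the maximum of a centered Gaussian process. For $d=3$ the same holds with a strictly positive drift. For $d\ge4$, the difference times $N^{2/(d+1)}$ converges to a positive constant. The drift and the constant are explicit up to a factor depending only on $d$. The extremal sets are not assumed smooth or unique. When there is only one, which is the generic case, the fluctuations about the mean are asymptotically Gaussian and of order $N^{-1/2}$ in every dimension.

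## 1. Introduction

### 1.1. Problem statement

The $\mathcal W_\infty$ problem with a discrete target is a matching problem [BK]. In this paper we determine the asymptotic behavior of its value when the discrete target is a random sample from a continuous one.

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$, carry the flat distance $|x-y|$. For probability measures $\mu,\nu$, put
$$\mathcal W_\infty(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\big\|\,|x-y|\,\big\|_{L^\infty(\pi)},$$
where $\Pi(\mu,\nu)$ is the set of couplings. **Throughout, $\mu=f\,dx$ and $\nu=g\,dy$, where $f\ne g$ are positive Lipschitz probability densities.** Let $y_1,y_2,\dots$ be independent with law $\nu$, and write
$$\nu_N=\frac1N\sum_{i\le N}\delta_{y_i},\quad W_N=\mathcal W_\infty(\mu,\nu_N),\quad \omega=\mathcal W_\infty(\mu,\nu)>0,\quad k=d-1,\quad \delta=N^{-2/(d+1)}.$$

Subsets of $\mathbb T^d$ are identified with their periodic lifts. We write $d_D$ for the distance to $D$ and $D^r=\{d_D<r\}$. Positive level sets of $d_D$ are Lebesgue null. For $r>0$ and any probability measure $\nu'$, Hall's theorem in the form due to Strassen [Str] says
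$$\mathcal W_\infty(\mu,\nu')\le r\iff \nu'(D)\le\mu(D^r)\ \text{ for all closed }D.\tag{1.1}$$

### 1.2. Main results

The limits are described by the equality cases of (1.1) and by one universal constant.

**Definition 1.1.** A nonempty closed set $D$ is *tight* if $\nu(D)=\mu(D^\omega)<1$. We write $\mathcal T$ for the family of tight sets, identified up to null sets, with the metric $|D\triangle D'|$.

**Definition 1.2.** Let $D$ be tight. A point $y$ is *$\tau$-regular*, with unit normal $n=n(y)$, if $D$ contains the open ball $B(y-\tau n,\tau)$ and misses the open ball $B(y+(\omega+\tau)n,\omega+\tau)$. Let $\Sigma_\tau$ be the set of these points and $\Sigma=\bigcup_{\tau>0}\Sigma_\tau$. Put
$$P(D)=\int_\Sigma g\,d\mathcal H^k,\qquad b(D)=\int_\Sigma\Big((2\omega)^k\,f\big(y+\omega n(y)\big)\,g(y)\Big)^{-\frac1{d+1}}g(y)\,d\mathcal H^k(y).$$

In Section 2 we show that $\mathcal T$ is nonempty and compact, and that $P$ and $b$ are positive continuous functions on it.

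**Definition 1.3.** Let $\mathcal P$ be a Poisson process of unit intensity on $\mathbb R^k\times\mathbb R$, and let $Q_L=[0,L]^k$. Put
$$\operatorname{def}(L,H)=\max_{S\subset\mathcal P\cap(Q_L\times[0,H])}\Big\{\#S-\int_{Q_L}\max_{(z,t)\in S}\big(t-|p-z|^2\big)_+dp\Big\},$$
where $S=\emptyset$ contributes $0$, and put
$$\beta_d=\sup_{H>0}\ \limsup_{L\to\infty}\ L^{-k}\,\mathbb E\operatorname{def}(L,H).$$

**Remark 1.4.** The quantity $\operatorname{def}(L,H)$ is the mass left unmatched when each Poisson point may only be matched to the volume below a paraboloid with apex at that point. For small $H$ each paraboloid has volume at most $1/2$, so $\beta_d>0$.

Let $\mathbb G$ be the centered Gaussian process on $\mathcal T$ with covariance $\nu(D\cap D')-\nu(D)\nu(D')$. For $d\le3$ it has a continuous version, which we use.

**Theorem 1.5.** *Let $f\neq g$ be positive Lipschitz probability densities on $\mathbb T^d$. For $d\ge3$ the constant $\beta_d$ is finite. As $N\to\infty$:*

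1. *if $d=2$, then $\displaystyle\sqrt N\,(W_N-\omega)\to\max_{D\in\mathcal T}\frac{\mathbb G(D)}{P(D)}$ in law;*
2. *if $d=3$, then $\displaystyle\sqrt N\,(W_N-\omega)\to\max_{D\in\mathcal T}\frac{\mathbb G(D)+\beta_3\,b(D)}{P(D)}$ in law;*
3. *if $d\ge4$, then $\displaystyle N^{2/(d+1)}(W_N-\omega)\to\beta_d\max_{D\in\mathcal T}\frac{b(D)}{P(D)}$ in $L^2$.*

For $d\geq4$ the bias hides the fluctuations. These are described by the next result.

**Theorem 1.6.** *Under the same assumptions, $\operatorname{Var}W_N=O(1/N)$. Suppose that $\mathcal T=\{D_*\}$, or that $d\ge4$ and $D_*$ is the only maximizer of $b/P$. Then*
$$\sqrt N\,(W_N-\mathbb EW_N)\to\mathcal N(0,\varsigma^2)\ \text{ in law},\qquad \varsigma^2=\frac{\nu(D_*)(1-\nu(D_*))}{P(D_*)^2}>0 .$$

**Corollary 1.7.** *Fix $f$ and an integer $m\ge1$. Among positive $C^m$ probability densities $g\ne f$, those with exactly one tight set $D_*$ form a residual set. For such $g$, the limit law of $\sqrt N(W_N-\omega)$ is $\mathcal N(0,\varsigma^2)$ if $d=2$, and $\mathcal N\big(\beta_3b(D_*)/P(D_*),\varsigma^2\big)$ if $d=3$.*

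We do not compute $\beta_d$. We also do not treat domains with boundary, or sampling of both measures.

Section 2 shows that tight sets satisfy a Monge–Ampère type equation almost everywhere on their regular boundary. This is why no curvature appears in $b$. In Section 3 we identify the bias near one tight set. The main point is an upper bound, which comes from flattening the mass that an optimal plan carries along the boundary of a nearly tight set. Section 4 bounds the entropy of nearly tight sets, and Section 5 contains the proofs of the results above.

### 1.3. Literature review

Bansil and Kitagawa [BK] expressed the semi-discrete $\mathcal W_\infty$ problem as a bipartite matching problem and computed its value through Hall's condition. The random case has been studied for $\mu=\nu$. There the order of $W_N$ is due to Leighton and Shor [LS], Shor and Yukich [SY], and García Trillos and Slepčev [GS]. Cheng, Otto, Palmieri and Wachtel [COPW] recently obtained the leading constant for the uniform measure on a square. They too start from (1.1) and arrive at a ratio of discrepancy to perimeter. We know of no earlier limit theorem for $\mathcal W_\infty$ with $\mu\ne\nu$ and $d\ge2$.

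For $\mathcal W_p$ with $p<\infty$ and distinct measures, sharp rates are given in [MN, KW]. Limit laws centered at the true cost in low dimension are given in [HKSM], and a central limit theorem about the mean in [dBL]. These results rely on Kantorovich duality for an integral cost and do not cover $p=\infty$. Our proof of Theorem 1.6 follows the Efron–Stein linearization of [dBL].

Several ingredients have precedents. Lemma 2.2 is a weighted form of the Kneser–Stachó inequality for parallel sets [Sta]; see [J] for statistical uses. The slack $F$ below is close to the Minkowski-type perimeters of [CDNV]. The exponent $2/(d+1)$ and the paraboloid scaling are familiar from convex discrepancy [Stu] and random polytopes [CSY]. Constants defined by cell problems are standard in random matching [BB]. Strong convergence of Hessians from information on their determinants appears in [DF].

## 2. Geometry of tight sets

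In this section we study sets for which (1.1) is nearly an equality. Fix an optimal plan $\pi\in\Pi(\mu,\nu)$. Constants $C,c$ depend only on $f,g,d$, and on any subscripts shown.

### 2.1. Cuts

**Definition 2.1.** An *$r$-cut* is a pair $(A,D)$ of nonempty closed sets with
$$\{d_D>r\}\subset A\subset\{d_D\ge r\},\qquad \{d_A>r\}\subset D\subset\{d_A\ge r\}.$$
A *cut* is an $\omega$-cut. Its *slack* is $F=1-\mu(A)-\nu(D)=\mu(D^\omega)-\nu(D)\ge0$. We write $\mathcal C_\kappa$ for the cuts with $F\le\kappa$, and call a cut *tight* if $F=0$.

We will use the following facts.

- A Hausdorff limit of $r_n$-cuts, with $r_n\to r>0$, is an $r$-cut, and the sets converge also in measure. Thus cuts form a compact space on which $F$ is continuous.
- A nonempty closed $S$ with $S^r\ne\mathbb T^d$ *generates* the $r$-cut $A=(S^r)^c$, $D=(A^r)^c$. Here $D\supset S$ and $D^r=S^r$.
- If $r=\mathcal W_\infty(\mu,\nu')>0$, there is an $r$-cut with $\nu'(D)=\mu(D^r)$, which we call *optimal* for $\nu'$. It is a limit of cuts generated by sets violating (1.1) at radii $r_n\uparrow r$.
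- Nonempty closed sets $A,D$ at distance at least $\omega$ with $\mu(A)+\nu(D)=1$ form a cut. Otherwise one of them could be enlarged by a ball, against (1.1).

So the tight sets are exactly the second components of tight cuts, and $\mathcal T$ is nonempty and compact.

If two tight sets agree almost everywhere, then (1.1) applied to their intersection shows that their $\omega$-neighborhoods do too. Regularity of $y$ means that the closed set $D$ contains one open ball and the open set $D^\omega$ misses another. Hence $\Sigma$, $P$ and $b$ depend only on the class of $D$ in $\mathcal T$.

**Lemma 2.2.** *Let $D$ be nonempty and closed. Put $\Theta_t(x)=x-t\nabla d_D(x)$ at points of differentiability. For $0\le t\le\omega/4$ and Borel $E\subset\{d_D\ge\omega/2\}$,*
$$\mu(E)\le(1+Ct)\,\mu(\Theta_tE).$$
*The function $r\mapsto\mu(D^r)$ is Lipschitz and semiconcave on $[\omega/2,\infty)$, uniformly in $D$. The same holds for $\nu$.*

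*Proof.* Let $x_1,x_2\in E$ and $n_i=\nabla d_D(x_i)$. Using the point of $D$ nearest to $x_1$,
$$d_D(x_2)\le d_D(x_1)+n_1\cdot(x_2-x_1)+|x_2-x_1|^2/\omega .$$
Adding the symmetric inequality gives $|\Theta_tx_1-\Theta_tx_2|\ge(1-2t/\omega)|x_1-x_2|$. Since $\log f$ is Lipschitz, the first claim follows.

The map $\Theta_t$ lowers $d_D$ by $t$. So if $E$ lies in a shell $\{r\le d_D<r+s\}$, the sets $\Theta_{js}E$, $0\le j\le\omega/4s$, are disjoint, and
$$\mu(E)\le Cs\,\mu\Big(\bigcup_{t\le\omega/4}\Theta_tE\Big).\tag{2.1}$$
This gives the Lipschitz bound. The first claim, applied to thin shells, shows that the derivative at $r+t$ is at most $1+Ct$ times that at $r$. ∎

For a cut $(A,D)$ define the *heights*
$$\xi(y)=\begin{cases}d_D(y),&y\notin D,\\ \omega-d_A(y),&y\in D,\end{cases}\qquad \zeta(x)=\begin{cases}d_D(x)-\omega,&x\in A,\\ -d_A(x),&x\notin A.\end{cases}$$
For $t>0$ we have $\{\xi<t\}=D^t$, $\{\zeta<t\}=D^{\omega+t}$, $\{\xi>-t\}=A^{\omega+t}$ and $\{\zeta>-t\}=A^t$. It follows that $\zeta(x)\le\xi(y)$ on the support of $\pi$, and that
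$$F^+(t):=\pi(\zeta<t\le\xi)=\mu(D^{\omega+t})-\nu(D^t),\qquad F^-(t):=\pi(\zeta\le-t<\xi)=\nu(A^{\omega+t})-\mu(A^t).$$

**Lemma 2.3.** *For a cut and $0<t\le\omega/4$, put*
$$e_\mu=\mu(A^t\setminus A)-\mu(D^{\omega+t}\setminus D^\omega),\qquad e_\nu=\nu(D^t\setminus D)-\nu(A^{\omega+t}\setminus A^\omega).$$
*Each of $F^+(t)+F^-(t)$, $|e_\mu|$ and $|e_\nu|$ is at most $2F+Ct^2$. Consequently*
$$\int_{\{|\xi|,|\zeta|\le t\}}(\xi(y)-\zeta(x))\,d\pi\le2tF+Ct^3.\tag{2.2}$$

*Proof.* The map $\Theta_t$ sends $\{\omega<d_D<\omega+t\}$ into $A^t\setminus A$. So $e_\mu\ge-Ct^2$ by Lemma 2.2, and likewise $e_\nu\ge-Ct^2$. The bounds now follow from $F^\pm\ge0$ and the identity $F^++F^-+e_\mu+e_\nu=2F$. The left side of (2.2) is at most $\int_0^t(F^++F^-)$. ∎

### 2.2. Charts

We measure the distance between cuts by
$$\varrho=\|d_A\vee\tfrac\omega2-d_{A'}\vee\tfrac\omega2\|_\infty+\|d_D\vee\tfrac\omega2-d_{D'}\vee\tfrac\omega2\|_\infty .$$
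Put $h(z)=\sqrt{\omega^2-|z|^2}$ for $z\in\mathbb R^k$. Expanding squares shows that, for a unit vector $n$ and $0<s\le\tau\le1$,
$$d_A(y-\tau n)\ge\omega+\tau-s,\quad a\in A,\quad|a-y|\le\omega+s\quad\Longrightarrow\quad|a-y-\omega n|\le C\sqrt{s/\tau}.\tag{2.3}$$

**Lemma 2.4.** *Let $\alpha>0$ be small, $\tau\le1$ and $\rho\le c_\alpha\tau$. Let $(A,D)$ be a cut with $|d_A(y)-\omega|\le\rho$ and $d_A(y-\tau n)\ge\omega+\tau-\rho$. Use orthonormal coordinates $(z,t)\in\mathbb R^k\times\mathbb R$ whose vertical axis is within $\alpha/8$ of $n$. Then in $B(y,\rho)$,*
$$D=\{t\le v(z)\},\qquad v(z)=\min_{(a',a_d)\in A\cap E}\big(a_d-h(a'-z)\big),$$
*for any closed set $E$ between the balls of radii $\alpha\omega/8$ and $\alpha\omega/2$ about $y+\omega n$. There $v$ is semiconcave and $\alpha$-Lipschitz, and $d_A$ decreases along verticals at a rate between $1/2$ and $1$.*

*Proof.* By (2.3), every point of $A$ that is nearest to a point of $B(y,\rho)$ lies in $E$. This describes $A^\omega$ in that ball as $\{t>v(z)\}$, and gives the bounds on slopes. The closed set $D$ lies between $\{t<v\}$ and $\{t\le v\}$, so it equals the latter. ∎

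The lemma also holds with $A$ and $D$ exchanged. Now let $y$ be a regular point of a tight cut, and choose coordinates with $y=0$ and $x:=y+\omega n=\omega e_d$. The ball conditions give the hypotheses of the lemma at both $y$ and $x$, for every cut that is sufficiently $\varrho$-close. For each such cut, $D=\{t\le v(z)\}$ near $y$ and $A=\{s\ge u(p)\}$ near $x$, and
$$G(p,z):=u(p)-v(z)-h(p-z)\ge0 .$$
We call $(p,z)$ a *contact pair* if $G(p,z)=0$.

Near the graphs, $\xi$ and $\zeta$ are the signed distances to them. Hence
$$|\xi-(t-v(z))|\le\alpha^2|t-v(z)|,\qquad|\zeta-(s-u(p))|\le\alpha^2|s-u(p)|.\tag{2.4}$$
The functions $u,v$ of two cuts differ by at most twice their $\varrho$-distance.

### 2.3. The equation of a tight set

**Proposition 2.5.** *Let $(A,D)$ be a tight cut.*

1. *Both $\mu(D^r)$ and $\nu(A^r)$ are differentiable at $r=\omega$, with derivative $P(D)\in(0,\infty)$.*
2. *In any open set where $D$ is a Lipschitz subgraph, $\mathcal H^k$-almost every point of $\partial D$ is regular.*
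3. *Let $y\in\Sigma_\tau$, and suppose $v(z)=-\frac12z\cdot Kz+o(|z|^2)$ in the coordinates above. Put $J=\mathrm{Id}+\omega K$. The eigenvalues of $J$ lie in $[\tau/(\omega+\tau),\,1+\omega/\tau]$, contact pairs satisfy $p=Jz+o(|z|)$, and*
$$g(y)=f(y+\omega n)\det J.\tag{2.5}$$

*Proof.* To study $\mu(D^r)$ we may replace $A$ by $\{d_D\ge\omega\}$. Call a *ray* a maximal segment issuing from $D$ along which $d_D$ grows at unit speed. Let $Z_t$ be the union of the rays with length in $(\omega-t,\omega)$. Then $\mu(Z_t)\to0$ as $t\to0$. Almost every point of $\{\omega-t<d_D<\omega\}$ outside $A^t$ lies in $Z_t$, so by (2.1) these points have measure $o(t)$. With Lemma 2.3 we get
$$\mu(D^\omega\setminus D^{\omega-t})=\mu(A^t\setminus A)+o(t)=\mu(D^{\omega+t}\setminus D^\omega)+o(t).$$
Thus the semiconcave function $\mu(D^r)$ has a derivative $P_0$ at $\omega$. It is positive by Lemma 2.2, because $\{d_D>\omega\}$ is nonempty. The same argument applies to $\nu(A^r)$, and the two derivatives agree because $e_\mu$ and $F^-$ are $O(t^2)$.

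Let $\sigma_t$ be the restriction of $\pi/t$ to $\{0<\zeta\le\xi<t\}$. Its marginals are dominated by $\mu/t$ on $\{\omega<d_D<\omega+t\}$ and by $\nu/t$ on $D^t\setminus D\subset\{\omega-t<d_A\le\omega\}$. By Lemma 2.3, all the measures just named have mass $P_0+o(1)$. Let $\sigma$ be a weak limit point of $\sigma_t$. It is carried by pairs $x\in A$, $y\in D$ with $|x-y|=\omega$.

Consider the closed set of points $x$ such that $d_D(x+\tau n)=d_D(x)+\tau$ for some unit vector $n$. It contains $\Theta_\tau\{\omega+\tau<d_D<\omega+\tau+t\}$. So its $\sigma$-mass is at least $1-C\tau$ times the right derivative of $\mu(D^r)$ at $\omega+\tau$. This tends to $P_0$ as $\tau\to0$. The same argument, with $\Theta_{\tau+t}$, applies to $y$ and $d_A$. Therefore $\sigma$ is carried by the pairs $(y+\omega n(y),y)$ with $y\in\Sigma$.

Wherever $D$ is a Lipschitz subgraph, $\nu/t$ on $D^t\setminus D$ converges to $g\,\mathcal H^k$ on $\partial D$. This proves (2). By Lemma 2.4 it also shows that the second marginal of $\sigma$ is $g\,\mathcal H^k|_\Sigma$, so $P_0=P(D)$. Likewise, the first marginal is $f\,\mathcal H^k$ on the graph of $u$ near $y+\omega n$.

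In (3), the eigenvalue bounds come from the two ball conditions. We have
$$v(z)+h(p-z)=\omega-\tfrac1{2\omega}\big(z\cdot Jz-2p\cdot z+|p|^2\big)+o(|z|^2+|p|^2).$$
At a contact pair, $z$ maximizes this expression, so $p=Jz+o(|z|)$. Comparing the two marginals of $\sigma$ on $\{|z|<\rho\}$ and on $\{|J^{-1}p|<(1\pm o(1))\rho\}$ gives (2.5). ∎

Suppose closed sets $S_n$ converge to a tight set $D$ in the Hausdorff metric, and $r_n,r_n'\to\omega$. Uniform semiconcavity and part (1) give
$$\mu(S_n^{r_n})-\mu(S_n^{r_n'})=(P(D)+o(1))(r_n-r_n').\tag{2.6}$$
The same holds for $\nu$ and sets converging to $A$. In particular, $P$ is continuous on $\mathcal T$.

### 2.4. Patches

Fix a tight cut $(A,D)$ and small numbers $\tau,\eta>0$. By the theorems of Alexandrov, Egorov and Lusin, almost all of $\Sigma_\tau$ is exhausted by compact sets on which the second order expansion of $\partial D$ is uniform and has continuous coefficients.

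Let $y$ be a density point of such a set, and put $x=y+\omega n$, $f_0=f(x)$, $g_0=g(y)$. There is $\rho_0>0$ such that the following hold for all sufficiently small $\rho\ll\rho_0$.

- **(P1)** Within distance $2\rho_0$ of $y$ and of $x$, the charts are valid with $\alpha=\eta$, and $f/f_0$, $g/g_0$ lie in $[1-\eta,1+\eta]$. Also $\mathrm{Id}\le-\omega D^2h\le(1+\eta)\mathrm{Id}$ on $\{|z|\le2\rho_0\}$.
- **(P2)** If $|z|\le\rho$, each point of $A$ at distance $\omega$ from $(z,v(z))$ has the form $(p,u(p))$ with $|p-Jz|\le\eta\rho$.
- **(P3)** For all $z_0$ in a subset of $\{|z|<\rho\}$ of relative measure at least $1-\eta$, and all $|z|\le\rho_0$,
$$\big|v(z)-v(z_0)-\nabla v(z_0)\cdot(z-z_0)+\tfrac12(z-z_0)\cdot K(z-z_0)\big|\le\eta|z-z_0|^2 .$$

By the Vitali–Besicovitch theorem, finitely many disjoint balls $B(y,\rho)$ of this kind cover $\Sigma_\tau$ up to $\mathcal H^k$-measure $\eta$. We call them *patches*. In each patch put
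$$V=\{|z|<(1-\eta)\rho\},\qquad \lambda_0=\big((2\omega)^kf_0g_0\big)^{-1/(d+1)}.$$
Let $\epsilon_\tau=\mathcal H^k(\Sigma\setminus\Sigma_\tau)$, which tends to $0$ with $\tau$. Summing over patches,
$$\sum g_0|V|=P(D)+O(\epsilon_\tau+\eta),\qquad\sum\lambda_0g_0|V|=b(D)+O(\epsilon_\tau+\eta).\tag{2.7}$$
By Proposition 2.5(2) and the continuity of $P$, the same sums approximate $P$ and $b$ for every nearby tight cut. Hence $b$ is continuous on $\mathcal T$.

## 3. The local problem

In this section we compute the bias near one tight set. For a closed set $S$ put
$$X_N(S)=\nu_N(S)-\mu(S^\omega).$$
For a cut, $X_N(D)=(\nu_N-\nu)(D)-F$.

In a patch, put $\delta_0=\lambda_0\delta$ and $\hat z=(J/2\omega\delta_0)^{1/2}z$. A *cell* $Q\subset V$ is the preimage of a cube of the grid of side $L$ in the variable $\hat z$. By (2.5),
$$Ng_0\delta_0|Q|=L^k .\tag{3.1}$$
Thus, in the coordinates $(\hat z,(t-w(z))/\delta_0)$ and for any function $w$, the measure $N\nu$ has density $1+O(\eta)$. In a slab of bounded thickness over a cell, the rescaled sample can therefore be coupled with $\mathcal P$ so that the expected number of differing points is $o(1)$.

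In this section $o(1)$ denotes a quantity that tends to zero when first $N\to\infty$ and then $\eta\to0$, the other parameters being fixed. It is uniform over patches, cells and the cuts considered.

### 3.1. Lower bound

**Proposition 3.1.** *Let $D$ be tight and $0<\beta<\beta_d$. There are random closed sets $S_N$, with $D\subset S_N\subset D^{C_\beta\delta}$, such that with probability tending to one*
$$X_N(S_N)\ge(\nu_N-\nu)(D)+\beta\,b(D)\,\delta .$$

*Proof.* Take $A=(D^\omega)^c$ and fix $H\ge1$, $L\ge\sqrt H$. Consider a cell $Q$ containing a point $z_0$ as in (P3). Such cells fill all but $o(1)$ of the patches. Rescale the sample points in $\{z\in Q,\ 0<t-v(z)\le H\delta_0\}$, using $w=v$. Let $\operatorname{def}_Q$ be the maximum in Definition 1.3 for these points, attained by $S_Q$. Put $S_N=D\cup\bigcup_QS_Q$.

We estimate $\mu(S_Q^\omega\setminus D^\omega)$. By (P2), for large $N$ this set lies over $\{|p|\le C_\tau\rho\}$. Let $(p_0,z_0)$ be a contact pair, so that $\nabla v(z_0)=\nabla h(p_0-z_0)$. Write $p=p_0+J(z'-z_0)$. Since $u(p)\ge v(z')+h(p-z')$, properties (P1) and (P3) give, for $z\in Q$,
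$$t+h(p-z)-u(p)\le t-v(z)-\tfrac1{2\omega}(z-z')\cdot J(z-z')+C_\tau\eta\big(|z-z_0|^2+|z'-z_0|^2\big).$$
The left side is the height above $u(p)$ of the ball of radius $\omega$ about $(z,t)$. For $(z,t)\in S_Q$ and small $\eta$, it is negative unless $\hat z'$ is within $\sqrt{2H}$ of the rescaled cell.

Now integrate in $p$, using $f_0\det J=g_0$ and (3.1). We find that $N\mu(S_Q^\omega\setminus D^\omega)$ exceeds the integral in Definition 1.3 by at most $CH^{3/2}L^{k-1}+o(1)$. As $\mu(D^\omega)=\nu(D)$,
$$X_N(S_N)-(\nu_N-\nu)(D)\ge\frac1N\sum_Q\big(\operatorname{def}_Q-CH^{3/2}L^{k-1}-o(1)\big).$$
Here $\mathbb E\operatorname{def}_Q=\mathbb E\operatorname{def}(L,H)+o(1)$. By (2.7) and (3.1), the number of cells is $N\delta L^{-k}(b(D)+O(\epsilon_\tau)+o(1))$.

Resampling one point changes $\sum\operatorname{def}_Q$ by at most $2$, and does so with probability $O(\delta)$. By the Efron–Stein inequality the variance of this sum is $O(N\delta)$, while $N\delta\to\infty$. It remains to choose $H$, then a large $L$ nearly realizing $\beta_d$, then $\tau$ and $\eta$ small. ∎

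### 3.2. Upper bound

We first show that bending the slab in Definition 1.3 does not increase its value. For $\phi:Q_L\to\mathbb R$ put $\phi^*(p)=\sup_{z\in Q_L}(\phi(z)-|p-z|^2)$.

**Lemma 3.2.** *Let $M\ge1$, $L\ge4\sqrt M$, and let $\phi_0$ be a bounded Borel function on $Q_L$. With the supremum over Borel functions $\phi_0\le\phi\le\phi_0+M$,*
$$\mathbb E\sup_\phi\Big[\#\big(\mathcal P\cap\{\phi_0<t\le\phi\}\big)-\int(\phi-\phi_0)-\int\min(\phi^*-\phi,\,kL^2+2M)\Big]\le\beta_dL^k+CM^{3/2}L^{k-1}.$$

*Proof.* Let $m=\sup\phi_0$. Raise $\phi_0$, every $\phi$, and the points of $\mathcal P$ by $(m-kL^2-M-\phi_0(z))_+$. This preserves the law of $\mathcal P$. It also preserves $\phi^*$, because $\phi^*\ge m-kL^2$. It does not increase $\phi^*-\phi$, and afterwards $\phi^*-\phi\le kL^2+2M$. So it suffices to bound
$$\mathbb E\sup_\phi\Big[\#\big(\mathcal P\cap\{\phi_0<t\le\phi\}\big)-\int(\phi^*-\phi_0)\Big].$$
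We may assume $\phi_0\ge0$. At a cost of $CM^{3/2}L^{k-1}$, we may also require $\phi=\phi_0$ in the layer within $\sqrt M$ of $\partial Q_L$.

Extend $\phi_0$ to $Q_{jL}$ by even reflection. In each of the $j^k$ cubes choose a maximizer for the points of $\mathcal P$ above that cube. Let $\Phi$ be the resulting function on $Q_{jL}$.

Fix a cube, with maximizer $\phi$, and a point $p$ in it. For $z$ in another cube, let $\bar z$ be its reflected image in the fixed one. Then $|p-z|\ge|p-\bar z|$ and $\Phi(z)\le\phi(\bar z)+M$. If $z$ is in a layer, then $\Phi(z)=\phi(\bar z)$. If neither $p$ nor $z$ is in a layer, then $|p-z|^2\ge|p-\bar z|^2+4M$. Hence $\Phi^*\le\phi^*$ off the layer, and $\Phi^*\le\phi^*+M$ on it.

Test $\operatorname{def}(jL,\sup\phi_0+M)$ with all the points of $\mathcal P$ in $\{0\le t\le\Phi\}$. Take expectations, divide by $j^k$, and let $j\to\infty$. ∎

**Proposition 3.3.** *Fix $M\ge1$. Let $\mathcal K_N\subset\mathcal C_{M\delta}$ be deterministic families of $\varrho$-diameter at most $M\delta$. Suppose $(A_N,D_N)\in\mathcal K_N$ converges in the Hausdorff metric to a tight cut $(A,D)$. Then*
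$$\limsup_{N\to\infty}\ \delta^{-1}\,\mathbb E\sup_{(A',D')\in\mathcal K_N}X_N(D')\le\beta_d\,b(D).$$

*Proof.* We may assume $\beta_d<\infty$. Fix a large $L$ and a small $\tau$, take the patches of $(A,D)$, and put $R=1/\eta$. A subscript $N$ refers to $(A_N,D_N)$, and a prime to an arbitrary member of $\mathcal K_N$. In each patch, $|u'-u_N|$ and $|v'-v_N|$ are at most $2M\delta$.

*Step 1: localizing the slack.* In each patch, restrict $\pi/(2R\delta)$ to the pairs $x=(p,s)$, $y=(z,t)$ with
$$z\in V,\qquad|p|\le C_\tau\rho,\qquad|t-v_N(z)|\le R\delta,\qquad|s-u_N(p)|\le R\delta .$$
Let $\sigma$ be the image of this measure under $(x,y)\mapsto(p,z)$. Its marginals have densities at most $(1+\eta)f_0$ and $(1+\eta)g_0$.

We claim that $\sigma$ has nearly full mass. Put $t_1=(1-\eta)R\delta$, and consider the pairs in the support of $\pi$ with $z\in V$ and $|t-v_N(z)|<t_1$. Over all patches together, those with $\zeta_N(x)\le-t_1$ have mass at most $F_N^-(t_1)$, which is at most $3M\delta$ by Lemma 2.3. The others satisfy $|\zeta_N(x)|<t_1$. As $N\to\infty$ they accumulate only at contact pairs of $(A,D)$, so by (P2) and (2.4) they satisfy all four conditions.

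Thus $\sum(g_0|V|-|\sigma|)\le CM\eta$. After discarding patches of total area $o(1)$, the $z$-marginal of $\sigma$ is within $o(1)|V|$ of $g_0\,dz$ in total variation.

On the support of $\pi$ we have $s-t\le h(p-z)$. By (2.4), on the pairs selected above,
$$G'(p,z)\le(t-v'(z))-(s-u'(p))\le\xi'(y)-\zeta'(x)+2\eta^2(R+2M)\delta .$$
The patches are disjoint. So (2.2), with $t=(R+2M)\delta$, gives
$$\sum_{\text{patches}}\int G'\,d\sigma\le F'+o(1)\delta\qquad\text{for all }(A',D')\in\mathcal K_N.\tag{3.2}$$

*Step 2: flattening.* In each patch, replace $\sigma$ by a coupling of its marginals that maximizes $\int h(p-z)$. This does not increase $\int G'$ for any member of $\mathcal K_N$, so (3.2) persists.

By Kantorovich duality there is a function $w(z)=\min_{|p|\le C_\tau\rho}(\tilde w(p)-h(p-z))$ whose minimum is attained at $p$ for $\sigma$-almost every $(p,z)$. By (P1),
$$\mathsf M:=(1+\eta)\mathrm{Id}-\omega D^2w$$
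is a nonnegative matrix-valued measure. Also $\sigma$ lies on the graph of a map $T$ with $\nabla h(T(z)-z)=\nabla w(z)$. We claim that, for a concentric disc $V'\subset V$ with $|V\setminus V'|=o(1)|V|$,
$$|\mathsf M-J\,dz|(V')=o(1)|V|.\tag{3.3}$$

First we bound the trace. By (3.2), $\int G_N\,d\sigma\to0$, and $G_N\to G$ uniformly. So by (P2), $|T(z)-Jz|\le2\eta\rho$ outside a set of vanishing $\sigma$-measure. Since $|\nabla w|\le C_\tau\rho$, we obtain $\int_V|\nabla w+Kz|=o(1)\rho|V|$. Integrating by parts against a cutoff function gives, for a suitable $V'$,
$$\operatorname{tr}(J^{-1}\mathsf M)(V')\le(k+o(1))|V|.$$

Next we bound the determinant. By Alexandrov's theorem, $T$ is differentiable almost everywhere, with $DT=(-D^2h)^{-1}(-D^2h-D^2w)$. The last factor is nonnegative. By (P1), $0\le\det DT\le\det\mathsf M_{\rm ac}$, where $\mathsf M_{\rm ac}$ is the density of the absolutely continuous part of $\mathsf M$. Comparing the two marginals on small balls shows that the density of the $z$-marginal is at most $(1+\eta)f_0\det DT$. By (2.5), therefore,
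$$\det(J^{-1}\mathsf M_{\rm ac})\ge1-o(1)\quad\text{outside a set of measure }o(1)|V|.$$

These two bounds force near equality in the arithmetic–geometric mean inequality for the eigenvalues of $J^{-1/2}\mathsf M_{\rm ac}J^{-1/2}$. So this matrix is within $o(1)$ of the identity outside a set of measure $o(1)|V|$. That set and the singular part of $\mathsf M$ then carry trace $o(1)|V|$. This proves (3.3).

Call a cell $Q$ *good* if its concentric double $2Q$ lies in $V'$, if $|\mathsf M-J\,dz|(2Q)=o(1)|Q|$, and if the $z$-marginal of $\sigma$ on $Q$ is within $o(1)|Q|$ of $g_0\,dz$. By Markov's inequality the thresholds can be chosen so that good cells fill all but $o(1)$ of the patches.

Consider the convex function $(1+\eta)|z|^2/2-\omega w$ on a good cell, after rescaling. By the Poincaré inequality it is $L^1(2Q)$-close to a quadratic with Hessian $J$. By convexity it is uniformly close to this quadratic on $Q$, together with its gradient. Thus, for $z,z'\in Q$ and $p=T(z)$,
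$$w(z)+h(p-z)-w(z')-h(p-z')=\delta_0\big(|\hat z-\hat z'|^2+o(1)\big).\tag{3.4}$$

*Step 3: summing over cells.* On a good cell put
$$\phi=(v'-w)/\delta_0,\qquad\phi_0=(v_N-2M\delta-w)/\delta_0,$$
regarded as functions of $\hat z$. Then $\phi_0$ is deterministic, and $\phi_0\le\phi\le\phi_0+M_1$ with $M_1=CM$. From $u'(p)\ge v'(z')+h(p-z')$ and (3.4) we get $G'(T(z),z)\ge\delta_0(\phi^*-\phi-o(1))$. Hence
$$N\int_{\{z\in Q\}}G'\,d\sigma\ge\int\min(\phi^*-\phi,\,kL^2+2M_1)\,d\hat z-o(1).\tag{3.5}$$

Let $U$ be the union of the shell $\{|d_{A_N}-\omega|\le M\delta\}$ and the slabs $\{z\in V,\ |t-v_N|\le2M\delta\}$. Put $D^-=D_N\setminus U$. Every $D'$ agrees with $D^-$ outside $U$, and $(\nu_N-\nu)(D^-)$ has mean zero.

By (2.6) the shell has $\nu$-measure $2M\delta(P(D)+o(1))$. So by (2.7), the part of $U$ that is not in the slabs over good cells has measure at most $CM\delta(\epsilon_\tau+o(1))$. On that part we bound $\nu_N-\nu$ by $\nu_N$.

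Over the good cells we use (3.2), (3.5), the Poisson coupling and Lemma 3.2. The result is
$$\mathbb E\sup_{\mathcal K_N}X_N\le\frac1N\sum_{Q\text{ good}}\big(\beta_dL^k+CM^{3/2}L^{k-1}+o(1)\big)+CM\delta(\epsilon_\tau+o(1)).$$
Count the cells by (2.7) and (3.1). Then let $N\to\infty$, $\eta\to0$, $\tau\to0$ and $L\to\infty$, in this order. ∎

## 4. Entropy bounds

In this section we count cuts. We use two published bounds.

- Convex subsets of a ball in $\mathbb R^d$ have $\epsilon$-entropy $O(\epsilon^{-k/2})$ in the Hausdorff metric [Br].
- The unit ball of $W^{1,1}$ of a planar square, and hence that of $BV$, has $\epsilon$-entropy $O(\epsilon^{-2})$ in $L^1$ [BS].

**Lemma 4.1.** *For $0<\epsilon\le1$, the cuts can be divided into $\exp(C\epsilon^{-k/2})$ classes of $\varrho$-diameter at most $\epsilon$. In each class, all the sets $D$ agree outside a fixed set of measure at most $C\epsilon$.*

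*Proof.* Let $r=\omega/2$. The distance $\varrho$ is the sum of the Hausdorff distances between the $r$-neighborhoods. Cover the torus by finitely many balls of radius $r/2$.

Let $E$ be a nonempty subset of one of these balls. Inversion about its center maps the complement of $E^r\subset\mathbb R^d$ to an intersection of balls. This is a convex body lying between two fixed concentric balls. For such bodies the Hausdorff distance controls the radial function, so [Br] gives the first claim.

In a class containing $(A_0,D_0)$, the sets $D$ agree outside $\{|d_{A_0}-\omega|\le\epsilon\}$. Lemma 2.2 bounds the measure of this shell. ∎

For $d=3$ this bound is critical, and we need a gain for cuts of small slack.

**Lemma 4.2.** *Let $d=3$ and $0\le\kappa\le\epsilon\le1$. In the metric $|D\triangle D'|$, the $\epsilon$-entropy of $\mathcal C_\kappa$ is at most $C(\epsilon^{-9/10}+\kappa\epsilon^{-2})$.*

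*Proof.* We may assume $\epsilon$ is small, and it suffices to cover by sets of diameter $C\epsilon$. Put
$$\gamma=\epsilon^{9/10},\qquad\tau=\gamma^{1/3},\qquad\lambda^2=\kappa+\gamma^{4/3}\le2\epsilon .$$
By Lemma 4.1 it is enough to treat one class in $\mathcal C_\kappa$ of $\varrho$-diameter at most $\gamma$. Fix a member $(A_0,D_0)$ of the class.

*Step 1: long rays.* Call a point $y$ of the shell $\{\omega<d_A<\omega+4\gamma\}$ *long for $A$* if $d_A(y-\tau n)=d_A(y)+\tau$ for some unit vector $n$. We claim that, for each cut of the class, the other points of the shell have measure at most $C\gamma^{4/3}$.

Let $m(r)=\nu(A^r)$. Sliding a thin shell just above the level $\omega$ repeatedly towards $A$, Lemma 2.2 gives $\nu(D^{2\tau}\setminus D)\ge2\tau m'(\omega+)-C\tau^2$. Since $\kappa\le\tau^2$, Lemma 2.3 gives the same lower bound for $m(\omega+2\tau)-m(\omega)$. By semiconcavity, $m'=m'(\omega+)+O(\tau)$ on $(\omega,\omega+3\tau/2)$.

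The long points include the image of $\{\omega+\tau<d_A<\omega+\tau+4\gamma\}$ under $\Theta_\tau$. So the remaining points have measure at most $C\gamma\tau$, as claimed.

*Step 2: charts.* Divide the torus into cubes of side $\rho$, a small multiple of $\tau$. Keep the cubes $q$ containing a point $y_q$ that is long for some member of the class. For two members, $D\setminus D'\subset\{\omega\le d_A\le\omega+\gamma\}$. So by Step 1, the part of $D\triangle D'$ outside the kept cubes has measure at most $C\epsilon$.

Lemma 2.4, with a fixed small $\alpha$, applies in $B(y_q,100\rho)$ to every member of the class. We can choose the axes and the set $E$ in that lemma from a finite list of *frames* independent of $\epsilon$. In each frame, the formula for $v$ defines a uniformly Lipschitz and semiconcave function on a disc of fixed size.

Let $S_q$ be the horizontal square of side $4\rho$ centered at the projection of $y_q$. The points $y_q$ of one frame lie in distinct cubes, within $C\gamma$ of one Lipschitz graph. Hence the squares of one frame have bounded overlap, and there are $O(\rho^{-2})$ kept cubes.

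Put $\psi=v-v_0$, so that $|\psi|\le2\gamma$. For two members of the class,
$$|D\triangle D'|\le C\epsilon+\sum_q\int_{S_q}|\psi-\psi'|.\tag{4.1}$$

*Step 3: a modulus of continuity.* We claim that
$$\sum_q\int_{S_q}|\psi(z+\ell)-\psi(z)|\,dz\le C\lambda^2\qquad\text{for }\ell\in\mathbb R^2,\ |\ell|\le\lambda.\tag{4.2}$$
The slabs $\{z\in S_q,\ 2\gamma<v_0(z)-t<3\gamma\}$ have bounded overlap. They lie in the shell of Step 1 for every member of the class.

Consider the pairs $x=(p,s)$, $y=(z,t)$ in the support of $\pi$ with $y$ in a slab. Call such a pair *typical for $A$* if $y$ is long for $A$ and $d_A(x)<4\gamma$. By Step 1 and the bound on $F^-(4\gamma)$, the other pairs have total mass at most $C\lambda^2$.

For a typical pair put $\Gamma=\xi(y)-\zeta(x)$. Let $a\in A$ be nearest to $x$, so that $|a-y|\le d_A(y)+\Gamma$. Let $a^*\in A$ be nearest to $\bar y=(z,v(z))$. Both points are within $\omega+C\gamma$ of $y$, so $|a-a^*|\le C\gamma^{1/3}$ by (2.3).

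The function $|a-\cdot|-|a^*-\cdot|$ is at most $\Gamma$ at $y$, and its gradient near $y$ is $O(\gamma^{1/3})$. Therefore $|a-\bar y|\le\omega+\Gamma+C\gamma^{4/3}$, and so
$$a_3-h(a'-z)\le v(z)+C(\Gamma+\lambda^2).$$
Use $a$ as a competitor in the formula for $v(z\pm\ell)$. Since $|a'-p|\le4\gamma\le4\lambda$,
$$v(z\pm\ell)-v(z)\mp\nabla h(p-z)\cdot\ell\le C(\Gamma+\lambda^2).$$
The two signs together give
$$\big|v(z+\ell)-v(z)-\nabla h(p-z)\cdot\ell\big|\le C(\Gamma+\lambda^2)+|v(z+\ell)+v(z-\ell)-2v(z)| .$$

The linear term on the left does not depend on $A$. Subtract the estimates for $A$ and $A_0$, integrate against $\pi/\gamma$, and sum over $q$. By (2.2), the terms $\Gamma$ contribute at most $C\lambda^2$. So do the second differences, by semiconcavity in each frame. So do the atypical pairs, because $|\psi|\le2\gamma$. This proves (4.2).

*Step 4: counting.* Let $\psi_\lambda$ be a mollification of $\psi$ at scale $\lambda$. By (4.2),
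$$\sum_q\|\psi-\psi_\lambda\|_{L^1(S_q)}\le C\epsilon,\qquad\sum_q\|\nabla\psi_\lambda\|_{L^1(S_q)}\le C\lambda .$$
Place the squares $S_q$ side by side in a square of bounded size, and extend by zero. The jumps along the edges add at most $C\gamma/\rho\le C\lambda$ to the variation. By [BS], the resulting functions have $\epsilon$-entropy at most $C\lambda^2\epsilon^{-2}=C(\kappa\epsilon^{-2}+\epsilon^{-4/5})$. Now apply (4.1). ∎

By Dudley's entropy criterion, Lemmas 4.1 and 4.2 show that $\mathbb G$ has a continuous version for $d=2$ and $d=3$.

## 5. Proofs of main results

In this section we combine the local bounds with chaining. All classes of cuts can be taken to be Borel subsets of a compact metric space, so the usual measurability conditions hold.

We first note that $\mathcal W_\infty(\nu',\nu)\to0$ whenever $\nu'\to\nu$ weakly, and that
$$\mathbb P(\mathcal W_\infty(\nu_N,\nu)>\epsilon)\le C_\epsilon e^{-c_\epsilon N}.\tag{5.1}$$
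Indeed, divide the torus into small equal cubes $q$. Suppose $\sum_q|\nu'(q)-\nu(q)|\le\min_q\nu(q)$. Adding one neighboring cube to a union of cubes then verifies Hall's condition at twice their diameter.

Let $(A_N,D_N)$ be an optimal cut for $\nu_N$, chosen as a measurable function of $\nu_N$. Almost surely $W_N\to\omega$, and every limit point of these cuts is tight. Let $D_N^\circ$ be a tight set nearest to $D_N$ in the Hausdorff metric. Let $\bar D_N$ be the second component of the $\omega$-cut generated by $D_N$. Then $|\bar D_N\triangle D_N^\circ|\to0$. Since $\nu_N(D_N)=\mu(D_N^{W_N})$, (2.6) gives
$$(P(D_N^\circ)+o(1))(W_N-\omega)=X_N(D_N)\le X_N(\bar D_N).\tag{5.2}$$
Conversely, if closed sets $S_N$ converge to a tight set $D$, then (1.1) and (2.6) give
$$(P(D)+o(1))(W_N-\omega)\ge X_N(S_N).\tag{5.3}$$

**Proof of Theorem 1.5 for $d=2$.** By Lemma 4.1, the sets $D$ of cuts have $L^2(\nu)$ bracketing entropy $O(1/\epsilon)$. Its square root is integrable, so they form a Donsker class [VW, Section 2.5].

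Since $F\ge0$, (5.2) and asymptotic equicontinuity give
$$W_N-\omega\le\sup_{D\in\mathcal T}\frac{(\nu_N-\nu)(D)}{P(D)}+o_{\mathbb P}(N^{-1/2}).$$
For the reverse inequality, apply (5.3) with $S_N=D$ to the members of finer and finer finite nets of $\mathcal T$. The continuous mapping theorem finishes the proof. ∎

**Proof of Theorem 1.5 for $d\ge3$.** Now $N^{-1/2}\le\delta$, with equality exactly when $d=3$.

*Step 1: a priori bounds.* Let $\kappa\ge\delta$ and $\delta\le\epsilon\le1$. By Lemmas 4.1 and 4.2, the $\epsilon$-entropy of $\mathcal C_\kappa$ in the metric $|D\triangle D'|$ is at most
$$\mathcal E(\epsilon)=CN\delta^2\epsilon^{-1}\theta(\epsilon),\qquad\theta(\epsilon)=\min\big(1,\ \epsilon^{1/10}+(\kappa/\epsilon)^{1/2}\big).$$
For $d\ge4$ this uses $\epsilon^{-k/2}=N\delta^2\epsilon^{-1}(\delta/\epsilon)^{(d-3)/2}$.

Consider $e^{C\mathcal E(\epsilon)}$ pairs of sets, each pair at distance $O(\epsilon)$. By Bernstein's inequality, the largest increment of $\nu_N-\nu$ over these pairs has expectation at most
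$$C\big(\sqrt{\epsilon\mathcal E(\epsilon)/N}+\mathcal E(\epsilon)/N\big)\le C\delta\sqrt{\theta(\epsilon)}.\tag{5.4}$$
Sum this over dyadic $\epsilon\ge\delta$, and finish with the $\exp(CN\delta)$ brackets of measure $C\delta$ from Lemma 4.1. We obtain
$$\mathbb E\sup_{\mathcal C_\kappa}|(\nu_N-\nu)(D)|\le C\delta(\kappa/\delta)^{1/4}.\tag{5.5}$$

Let $\Lambda\ge1$, and apply (5.5) with $\kappa=2^j\Lambda\delta$, $j\ge1$. With probability at least $1-C\Lambda^{-3/4}$, every cut with $F>\Lambda\delta$ has $X_N(D)<-\Lambda\delta/2$. In particular, the supremum of $X_N$ over all cuts is $O_{\mathbb P}(\delta)$.

Passing from a closed set to the cut it generates does not decrease $X_N$. So Proposition 3.1 shows that $\beta_d<\infty$. By (5.2) and (5.3), $W_N-\omega$ and $X_N(\bar D_N)$ are $O_{\mathbb P}(\delta)$. Hence, for large $\Lambda$, the cut of $\bar D_N$ lies in $\mathcal C_{\Lambda\delta}$ with probability close to one.

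*Step 2: reduction to Proposition 3.3.* Fix $\Lambda$ and $M\ge\Lambda$. Divide $\mathcal C_{\Lambda\delta}$ into classes $\mathcal K$ such that, on each class,

- the sets $D$ differ pairwise by measure at most $2M\delta$;
- the $\varrho$-diameter is at most $M^2\delta$;
- $F$ varies by at most $\delta/M$.

By Step 1 and Lemma 4.1, for large $N$ this takes at most $e^{x_N}$ classes, where $x_N=CN\delta M^{-1}(\Lambda/M)^{1/2}\to\infty$. Choose a set $D_{\mathcal K}$ in each class, and put
$$Z_{\mathcal K}=\sup_{D\in\mathcal K}(\nu_N-\nu)(1_D-1_{D_{\mathcal K}}).$$

We use Bousquet's inequality [Bo]. If $Z\ge0$ is the supremum of $\nu_N-\nu$ over functions bounded by $1$ with variance at most $s^2$, then with probability at least $1-e^{-x}$,
$$Z\le\mathbb EZ+C\sqrt{(s^2+\mathbb EZ)x/N}+Cx/N .$$
Here $s^2+\mathbb EZ_{\mathcal K}\le CM\delta$, by (5.5). Take $x=2x_N$. With probability tending to one, all classes satisfy $Z_{\mathcal K}\le\mathbb EZ_{\mathcal K}+C\delta(\Lambda/M)^{1/4}$.

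Moreover, $\mathbb EZ_{\mathcal K}-\inf_{\mathcal K}F\le\mathbb E\sup_{\mathcal K}X_N+\delta/M$. Let $D_{\mathcal K}^\circ$ be a tight set nearest to $D_{\mathcal K}$. Proposition 3.3 applies along subsequences to any choice of classes, so by compactness its bound is uniform in $\mathcal K$. Therefore, with probability tending to one, for every class and every $D\in\mathcal K$,
$$X_N(D)\le(\nu_N-\nu)(D_{\mathcal K})+\big(\beta_d\,b(D_{\mathcal K}^\circ)+C(\Lambda/M)^{1/4}\big)\delta.\tag{5.6}$$

*Step 3: passing to a finite net.* Let $\mathcal T_j$ be increasing finite $2^{-j}$-nets of $\mathcal T$. Chain each $D_{\mathcal K}$ through dyadic nets of $\mathcal C_{\Lambda\delta}$, from scale $M\delta$ up to scale $2^{-j}$. For large $N$, each element of the last net is within $2^{1-j}$ of $\mathcal T_j$, so one more link ends the chain in $\mathcal T_j$.

This assigns to each class a set $D'_{\mathcal K}\in\mathcal T_j$ at distance $O(2^{-j})$ from $D_{\mathcal K}$. By (5.4),
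$$\mathbb E\max_{\mathcal K}\big|(\nu_N-\nu)(D_{\mathcal K})-(\nu_N-\nu)(D'_{\mathcal K})\big|\le C\delta\big(2^{-j/20}+(\Lambda/M)^{1/4}\big).\tag{5.7}$$

Put
$$Y_{N,j}=\max_{D\in\mathcal T_j}\frac{\delta^{-1}(\nu_N-\nu)(D)+\beta_d\,b(D)}{P(D)} .$$
Combine (5.2), (5.6) and (5.7) with the uniform continuity of $P$ and $b$ on $\mathcal T$. This bounds $\delta^{-1}(W_N-\omega)$ above by $Y_{N,j}$, up to an error that is small in probability when first $\Lambda$, and then $M$ and $j$, are large. Proposition 3.1 and (5.3) give the matching lower bound for each fixed $j$. Hence, for every $\epsilon>0$,
$$\lim_{j\to\infty}\ \limsup_{N\to\infty}\ \mathbb P\big(|\delta^{-1}(W_N-\omega)-Y_{N,j}|>\epsilon\big)=0 .$$

For $d=3$, the multivariate central limit theorem and the continuity of $\mathbb G$ now give (2).

For $d\ge4$, we have $\delta^{-1}(\nu_N-\nu)(D)\to0$ in probability for each $D$, which gives (3) in probability. The same upper bound shows that
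$$\delta^{-1}(W_N-\omega)\le\beta_d\,b(D_N^\circ)/P(D_N^\circ)+o_{\mathbb P}(1).$$
So $D_N^\circ$ approaches the set of maximizers of $b/P$ in probability. Convergence in $L^2$ follows from $\operatorname{Var}W_N=O(1/N)=o(\delta^2)$, which is proved next. ∎

**Proof of Theorem 1.6.** Replace $y_1$ by an independent copy $y_1'$, and mark the resulting objects with a prime. We have $\mu(D_N^{W_N})=\nu_N(D_N)$ and $\mu(D_N^{W_N'})\ge\nu_N'(D_N)$. Hence
$$N(W_N-W_N')\le\frac{1_{D_N}(y_1)-1_{D_N}(y_1')}{P_N},\tag{5.8}$$
where $P_N$ is the difference quotient of $\mu(D_N^r)$ between $W_N$ and $W'_N$. If these coincide, put $P_N=P(D_N^\circ)$.

By (2.6), compactness and (5.1), $P_N\ge c$ outside an event of exponentially small probability, and $P_N-P(D_N^\circ)\to0$. As $W_N$ is bounded, the Efron–Stein inequality gives
$$\operatorname{Var}W_N\le N\,\mathbb E(W_N-W_N')_+^2=O(1/N).$$

Under either hypothesis of the theorem, $D_N^\circ\to D_*$ in probability. Fix a tight cut $(A_*,D_*)$. Suppose that along a subsequence the optimal cuts converge to a tight cut $(A,D)$ with $D=D_*$ almost everywhere. Then $D_N\triangle D_*$ eventually lies in any neighborhood of the closed null set $\{d_A=\omega\}\cup\{d_{A_*}=\omega\}$. It follows that $(\nu_N+\nu)(D_N\triangle D_*)\to0$ in probability. By exchangeability, the probability that $y_1$ or $y_1'$ lies in $D_N\triangle D_*$ tends to zero.

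Put $R_N=W_N-\nu_N(D_*)/P(D_*)$. By (5.8), $N(R_N-R_N')_+\to0$ in probability. This variable is bounded outside an event of exponentially small probability, and is always $O(N)$. The Efron–Stein inequality now gives $N\operatorname{Var}R_N\to0$. The theorem follows from the central limit theorem for $\nu_N(D_*)$. ∎

**Proof of Corollary 1.7.** Let $\varphi$ be a nonconstant real Fourier mode and $j\ge1$. Consider the densities $g$ for which $\int_D\varphi\,/P(D)$ varies by at least $1/j$ over tight sets $D$. They form a relatively closed set, by compactness of cuts and (2.6).

This set has empty interior. Indeed, the function $W(t)=\mathcal W_\infty(\mu,(g+t\varphi)\,dy)$ is quasiconvex, hence differentiable almost everywhere. Let $t_0$ be a point of differentiability, and let $D$ be tight for $g+t_0\varphi$. The function
$$t\mapsto\mu(D^{W(t)})-\int_D(g+t\varphi)$$
is nonnegative and vanishes at $t_0$. So $\int_D\varphi\,/P(D)=W'(t_0)$, which does not depend on $D$.

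Outside these countably many nowhere dense sets, $1_D/P(D)-1_{D'}/P(D')$ is almost everywhere constant for any two tight sets. This forces $D=D'$ almost everywhere. The limit laws then follow from Theorem 1.5. ∎

## References

[BK] M. Bansil and J. Kitagawa, *$\mathcal W_\infty$-transport with discrete target as a combinatorial matching problem*, arXiv:2007.07980.

[BB] F. Barthe and C. Bordenave, *Combinatorial optimization over two random point sets*, Séminaire de Probabilités XLV (2013).

[BS] M. Birman and M. Solomjak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb. 73 (1967).

[Bo] O. Bousquet, *A Bennett concentration inequality and its application to suprema of empirical processes*, C. R. Math. Acad. Sci. Paris 334 (2002).

[Br] E. Bronshtein, *$\varepsilon$-entropy of convex sets and functions*, Siberian Math. J. 17 (1976).

[CSY] P. Calka, T. Schreiber and J. Yukich, *Brownian limits, local limits and variance asymptotics for convex hulls in the ball*, Ann. Probab. 41 (2013).

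[CDNV] A. Cesaroni, S. Dipierro, M. Novaga and E. Valdinoci, *Minimizers for nonlocal perimeters of Minkowski type*, Calc. Var. Partial Differential Equations 57 (2018).

[COPW] X. Cheng, F. Otto, M. Palmieri and A. Wachtel, *A geometrically linear approximation of min-max optimal matching*, arXiv:2609.08680.

[dBL] E. del Barrio and J.-M. Loubes, *Central limit theorems for empirical transportation cost in general dimension*, Ann. Probab. 47 (2019).

[DF] G. De Philippis and A. Figalli, *Second order stability for the Monge–Ampère equation and strong Sobolev convergence of optimal transport maps*, Anal. PDE 6 (2013).

[GS] N. García Trillos and D. Slepčev, *On the rate of convergence of empirical measures in $\infty$-transportation distance*, Canad. J. Math. 67 (2015).

[HKSM] S. Hundrieser, M. Klatt, T. Staudt and A. Munk, *A unifying approach to distributional limits for empirical optimal transport*, arXiv:2202.12790.

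[J] V. Jog, *Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications*, arXiv:2006.09568.

[KW] K. Kato and B. Wang, *Minimax rates for estimating optimal transport distances with vanishing separation*, arXiv:2611.37713.

[LS] T. Leighton and P. Shor, *Tight bounds for minimax grid matching with applications to the average case analysis of algorithms*, Combinatorica 9 (1989).

[MN] T. Manole and J. Niles-Weed, *Sharp convergence rates for empirical optimal transport with smooth costs*, arXiv:2106.13181.

[SY] P. Shor and J. Yukich, *Minimax grid matching and empirical measures*, Ann. Probab. 19 (1991).

[Sta] L. Stachó, *On the volume function of parallel sets*, Acta Sci. Math. (Szeged) 38 (1976).

[Str] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. 36 (1965).

[Stu] W. Stute, *Convergence rates for the isotrope discrepancy*, Ann. Probab. 5 (1977).

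[VW] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
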